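# Noise-Driven Kernel Flows: Extensive Rank and a Marchenko–Pastur Spectral Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Huang prove that a $C$-dimensional linear readout and $\ell_2$-regularization force the steady-state feature kernel to have rank at most $C$. They argue that stochastic training preserves this compression, because the gradient noise also has low rank. We show that this extension fails, and we compute by how much.

We study their free-feature model under label noise, which passes through the same output bottleneck. With $N$ samples and $C$ fixed, the long-run kernel has rank $(\rho_*+o(1))N$ for an explicit constant $\rho_*$, and its spectrum follows a Marchenko–Pastur law. For bounded labels and any fixed hyperparameters, $\rho_*>0$. Without weight decay, $\rho_*=\sqrt2-1$ for every $C$. With a fast readout, $\sqrt2-1\le\rho_*<1/2$.

These exact laws hold when the label matrix has norm $o(N)$ in units of the noise. We also prove a rank lower bound of order $N$ for labels of norm up to a small multiple of $N^{3/2}$.

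## 1 Introduction

Feature learning can be followed through the kernel $K=\Phi^\top\Phi$ of the hidden representation. Li and Huang [1] show that, under weight decay, its steady states have rank at most the output dimension $C$ and obey a water-filling law, whatever the relative speed of readout and features. They also observe that each stochastic gradient factors through the readout, and conclude that noise only moves the kernel within a low-rank family.

Other work supports the view that noise lowers rank, through stochastic collapse [2] or one-way jumps to lower rank [3]. Closest to us, Varre, Sagitova and Flammarion [4] study the label-noise diffusion of a two-layer linear network. They prove that a determinant of the parameters decays and derive a repulsive eigenvalue equation, but this does not identify the limit. Stéphanovitch and Stromme [5] obtain low-rank recovery for vanishing step size in fixed dimension, and Zhang et al. [6] analyze the escape from the lazy regime. To our knowledge, the long-run rank and spectrum at positive noise have not been determined in high dimension. We find both, in two stages.

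**1. The spectrum at a given rank.** The diffusion is degenerate, and we have no formula for its stationary density. However, its Fisher information along the noise directions nearly attains a Cramér–Rao bound. This determines the score to leading order, and hence the spectrum.

**2. The selection of the rank.** We compute the growth rate of additional feature directions near a stationary state. States below a critical rank are unstable, and states above it do not exist.

Two tools are borrowed. The relation between Fisher information and volume contraction is used by Bedrossian, Blumenthal and Punshon-Smith [7]. Averaging growth rates over boundary states comes from stochastic persistence theory [8].

**Contributions.** Let $\gamma_W,\gamma_\Phi$ be the two weight decays in the noise units defined in (2).

- **An exact rank law (Theorem 7).** From any full-rank initial kernel, the limiting rank divided by $N$ is
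$$\rho_*=\frac{1+\gamma_W}{1+\gamma_\Phi}\left(\sqrt{\frac1{1+\gamma_W}+\frac1{1+\gamma_\Phi}}-1\right)_+ .$$
- **An exact spectral law (Theorem 7).** The surviving eigenvalues have a Marchenko–Pastur distribution. The remaining ones decay exponentially. We also treat narrower networks.
- **A lower bound for strong labels (Theorem 8).** If $\gamma_W\gamma_\Phi<1$ and the labels have norm $o(N^{3/2})$, the top $C$ eigenvalues carry a vanishing share of the trace.

**Assumptions and scope.**

(i) **Model.** We use the free-feature model of [1] with squared loss. Its deterministic theorems are unaffected by our results.

(ii) **Noise.** We work in continuous time with fresh label noise. This shows that the output bottleneck does not imply stochastic compression. We make no claim about minibatch sampling of clean labels.

(iii) **Limits.** Time tends to infinity first, and then $N\to\infty$ with $C$ fixed.

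## 2 Model and Noisy Two-Time-Scale Dynamics

### 2.1 Intuition: The Kernel Remembers the Readout

At each instant, noise pushes the features along the $C$ readout vectors. It also moves those vectors, so the kernel accumulates contributions from many past readouts. A rank bound on one increment says little about this sum. The outcome depends on whether the readout turns faster than the features forget.

### 2.2 Mathematical Formulation

Write $|\cdot|$ for the Frobenius norm. For $\Phi\in\mathbb R^{k\times N}$ and $W\in\mathbb R^{C\times k}$, the objective of [1] is
$$\tfrac12|\Phi^\top W^\top-Y_{\rm raw}|^2+\tfrac\lambda2|W|^2+\tfrac\mu2|\Phi|^2 .$$
Take gradient steps of sizes $h\eta_W$ and $h\eta_\Phi$, adding fresh Gaussian noise of variance $\sigma^2/h$ to each label entry. This is the Euler scheme of an Itô equation. Substitute $\Phi=\sigma\sqrt{\eta_\Phi}\,V$ and $W^\top=\sigma\sqrt{\eta_W}\,U$, and multiply time by $\eta_W\eta_\Phi\sigma^2$. The equation becomes
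$$dV=-\beta V\,dt+U(R\,dt+dB)^\top,\qquad dU=-\alpha U\,dt+V(R\,dt+dB).\tag{1}$$
Here $B$ is a standard $N\times C$ Brownian motion, $\hat Y=V^\top U$, $R=Y-\hat Y$, and
$$\alpha=\frac{\lambda}{\eta_\Phi\sigma^2},\qquad \beta=\frac{\mu}{\eta_W\sigma^2},\qquad Y=\frac{Y_{\rm raw}}{\sigma^2\sqrt{\eta_W\eta_\Phi}} .$$
We allow $\lambda,\mu\ge0$, fix a deterministic initial condition, and assume
$$2\alpha/N\to\gamma_W<\infty,\qquad 2\beta/C\to\gamma_\Phi<\infty.\tag{2}$$

Put $Z=[V,U]$, $K=V^\top V$ and $G=VV^\top$. Eigenvalues $\lambda_i$ are in decreasing order. The noise in $dV$ has rank at most $C$, and that in $dK$ has rank at most $2C$, as in [1]. Define
$$b=2\beta+C,\quad c=2\alpha+N-b,\quad m=\frac{Cc}{b},\quad n=N+C+m .$$
We take $N$ large enough that $c>0$. Note that $m/N\to\bar m:=(1+\gamma_W)/(1+\gamma_\Phi)$.

The noise acts along the divergence-free vector fields
$$X_{ia}V=U_ae_i^\top,\qquad X_{ia}U=V_ie_a^\top,$$
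where $U_a,V_i$ denote columns. Write $Xf=(X_{ia}f)$ and $X\cdot F=\sum X_{ia}F_{ia}$. The generator is
$$L=\tfrac12\sum X_{ia}^2+X_0,\qquad X_0=\sum R_{ia}X_{ia}-\tfrac b2V\cdot\partial_V-\tfrac{b+c}2U\cdot\partial_U .\tag{3}$$
The familiar imbalance matrix $D=G-UU^\top$, whose drift under SGD is studied in [9], satisfies $X_{ia}D=0$. Hence
$$\dot D=-bD+c\,UU^\top .\tag{4}$$
Equation (1) also gives $Z_t=Z_0M_t$ with $M_t$ invertible. The column space of $Z$ is therefore conserved at finite times.

### 2.3 Stationary States

A *rank-$r$ state* is a stationary law of (1) with $k=r$ under which $D\succ0$. It has $\operatorname{rank}K=r\le N$. The origin is the rank-zero state. A *limit state* is a weak limit point of $t^{-1}\int_0^t\delta_{Z_s}ds$ as $t\to\infty$.

**Lemma 1 (Long-Run Structure).** The solution exists for all time. Almost surely, $|Z_t|^2=O(t)$, the time averages of every power of $|Z_t|$ stay bounded, and every limit state is stationary. Every stationary law has finite moments and is a mixture of rank-$r$ states embedded isometrically in $\mathbb R^k$. A rank-$r$ state with $r\ge1$ has a smooth density on $\{D\succ0\}$.

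The proof is in Appendix A.

In a stationary law, $\mathbb E Lf=0$ whenever $Xf\in L^2$ and $Lf$ has an integrable lower bound. Indeed, a difference of identically distributed variables has mean zero if its negative part is integrable. Put $Q=\mathbb E|U|^2$. Taking $f=\operatorname{tr}D$, $|U|^2$ and $|D|^2$ gives
$$C\,\mathbb E|V|^2=(m+C)Q,\qquad \mathbb E|\hat Y|^2\le|Y|^2+(m+C)Q,\qquad \mathbb E|D|^2\le\tfrac cb\mathbb E|\hat Y|^2 .\tag{5}$$
We used $|\hat Y|^2=\operatorname{tr}U^\top DU+|U^\top U|^2$, which also gives $|U|^4\le C|\hat Y|^2$. In a rank-$r$ state, $f=\log\det D$ gives
$$\mathbb E\operatorname{tr}U^\top D^{-1}U=Cr/m.\tag{6}$$

## 3 Derivation of the Stationary Identities

Throughout this section we work in a rank-$r$ state.

### 3.1 Resolvent Calculus

Let $\Lambda$ be either $\Lambda_\delta=(G+\delta I)^{-1}$ with $\delta\ge0$, or $\Lambda_T=T^\top(TGT^\top)^{-1}T$ with $T$ a fixed $j\times r$ matrix of rank $j$. Both satisfy $0\preceq\Lambda\preceq G^{-1}$, and the derivative of $\Lambda$ in a direction $\dot G$ is $-\Lambda\dot G\Lambda$. Define
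$$\Pi=V^\top\Lambda V,\qquad F=V^\top\Lambda U,\qquad P=U^\top\Lambda U,\qquad\tau=\operatorname{tr}\Pi,$$
with subscripts inherited from $\Lambda$. Then
$$0\preceq\Pi\preceq I,\qquad F^\top F\preceq P\preceq I,\qquad F=\Pi F_0,\qquad F_0^\top F=P.$$
Differentiation gives
$$\begin{aligned}
X_{ia}\Pi&=(I-\Pi)e_ie_a^\top F^\top+\text{transpose},\\
X_{ia}P&=(I-P)e_ae_i^\top F+\text{transpose},\\
X_{ia}F&=(I-\Pi)e_ie_a^\top P+\Pi e_ie_a^\top-Fe_ae_i^\top F .
\end{aligned}\tag{7}$$
Thus $|XP|$ and $|X\tau|$ are $O(1)$, and $|L\tau|=O(N+|R|)$. For a constant symmetric matrix $E$,
$$X\cdot(FE)=\tau\operatorname{tr}E+(N-\tau)\operatorname{tr}PE-\operatorname{tr}F^\top FE.\tag{8}$$
Substituting (7) into (3) yields
$$LP=\tau(I-P)^2-2\alpha P-NP^2+(I-P)R^\top F+F^\top R(I-P)+O(1).\tag{9}$$
Since $X\log\det(TGT^\top)=2F_T$, we also have
$$\begin{aligned}L\log\det(TGT^\top)&=X\cdot F_T+2\langle R,F_T\rangle-bj\\&=-2\beta j+(N-j-1)\operatorname{tr}P_T+2\langle R,F_T\rangle .\end{aligned}\tag{10}$$

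### 3.2 The Fisher Information Budget

**Lemma 2 (Fisher Bound).** Let $\pi$ be the stationary density and $s=-X\pi/\pi$ its score. Then
$$\mathbb E|s|^2\le n(2Q+br).$$
Moreover, $\mathbb E\,X\cdot A=\mathbb E\langle s,A\rangle$ for every smooth $N\times C$ field $A$ on $\{D\succ0\}$ such that $A$ and $X\cdot A$ have polynomial growth.

The proof is in Appendix B. The next result shows that the single field $F_0$ almost exhausts this budget.

**Proposition 3 (Isotropy).** We have
$$\mathbb E|s-nF_0|^2\le n\big(C(C+1)+2\sqrt C\,|Y|\big).$$
If $|Y|=o(N)$, then, uniformly over states and choices of $\Lambda$,
$$\mathbb E|P-p(\tau)I|^2=o(1),\qquad p(\tau):=\frac{\tau}{m+\tau}.$$

*Proof.* **1. The score.** Take expectations in (10) with $T=I$. Since $\langle\hat Y,F_0\rangle=|U|^2$,
$$2Q+br=\mathbb E\,X\cdot F_0+2\mathbb E\langle Y,F_0\rangle.$$
Expand the square, and use Lemma 2 and (8):
$$\mathbb E|s-nF_0|^2\le n\big[2\mathbb E\langle Y,F_0\rangle-Cr+(m+r+C+1)\mathbb E\operatorname{tr}P_0\big].$$
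The eigenvalues of $P_0$ are $x/(1+x)$, where $x$ runs over those of $U^\top D^{-1}U$. Jensen's inequality and (6) give $\mathbb E\operatorname{tr}P_0\le Cr/(m+r)$. Together with $|F_0|\le\sqrt C$, this proves the first claim.

**2. Concentration.** Put $\Delta=P-p(\tau)I$. Both $\Delta$ and $X\Delta$ are $O(1)$. By (8) and Lemma 2,
$$\begin{aligned}\mathbb E\langle nF_0-s,F\Delta\rangle&=\mathbb E\big[(n-N+\tau)\operatorname{tr}P\Delta-\tau\operatorname{tr}\Delta\big]+O(1)\\&=\mathbb E(m+\tau)|\Delta|^2+O(1).\end{aligned}$$
The left side is $o(N)$ by Step 1, while $m$ has order $N$. ∎

## 4 Spectral Analysis of Stationary States

In Sections 4 and 5 we assume $|Y|=o(N)$. Here we consider an arbitrary sequence of rank-$r$ states with $r/N\to\rho$. By passing to subsequences, the conclusions hold uniformly over states, and therefore also for mixtures.

### 4.1 The Marchenko–Pastur Law

Define
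$$H(y)=\frac{y(1-y)}{\bar m+y}-\gamma_\Phi y,\qquad \omega^2=\frac{\bar m(1+\bar m)}{1+\gamma_\Phi}.$$
Up to an additive constant, $H(y)=-(1+\gamma_\Phi)\big[\bar m+y+\omega^2/(\bar m+y)\big]$. So $H$ is strictly concave, and its maximizer on $[0,1]$ is $(\omega-\bar m)_+=\rho_*$. Also $H(0)=0$ and $H'(0)\le1$. Define $\rho'$ by $(\bar m+\rho)(\bar m+\rho')=\omega^2$. Then
$$(\bar m+y)\big(H(\rho)-H(y)\big)=(1+\gamma_\Phi)(\rho-y)(\rho'-y).\tag{11}$$

Equation (10) and Proposition 3 give, when $j/N\to\iota$,
$$2\mathbb E\langle\hat Y,F_T\rangle=CN\,H(\iota)+o(N),\qquad 2Q=CN\,H(\rho)+o(N).\tag{12}$$
In particular $H(\rho)\ge0$. By (5), both $\mathbb E|R|^2$ and $\mathbb E|U|^4$ are $O(N^2)$, and $\mathbb E|G|^2=O(N^3)$.

**Proposition 4 (Spectrum at a Given Rank).** For each $z>0$, the quantity $\tau_{zN}/N=N^{-1}\operatorname{tr}K(K+zNI)^{-1}$ converges in probability to the unique solution $y(z)\in[0,\rho]$ of
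$$(1+\gamma_\Phi)(\rho-y)(\rho'-y)=2zy.\tag{13}$$
Moreover, $U^\top U/N\to\frac12H(\rho)I$ in $L^1$.

*Proof.* **1. The root.** For $\rho=0$ it is zero. For $\rho>0$, equation (11) at $y=0$ shows $\rho'\ge0$. The left side of (13) decreases to zero on $[0,\min(\rho,\rho')]$ and is nonpositive on the rest of $[0,\rho]$. The root is therefore unique, and $y(z)\le\min(\rho,\rho')$.

**2. Closing the equation.** Let $\delta=zN$ and $H_z(y)=H(y)+2zy/(\bar m+y)$. In (9), insert $F_\delta^\top\hat Y=U^\top U-\delta P_\delta$ and replace $P_\delta$ by $p(\tau_\delta)I$. This gives
$$L\operatorname{tr}P_\delta=\big(1-p(\tau_\delta)\big)\big[CN\,H_z(\tau_\delta/N)-2|U|^2\big]+o(N)$$
in $L^1$. The same holds for $z=0$, where $\tau_0=r$. To cancel $|U|^2$, put $g=H_z(\tau_\delta/N)-H(\rho)$ and
$$f=g\left[\frac{\operatorname{tr}P_\delta}{1-p(\tau_\delta)}-\frac{\operatorname{tr}P_0}{1-p(r)}\right].$$
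The coefficients of the two traces are smooth functions of $\tau_\delta/N$ with uniformly bounded derivatives. Applying $X$ to them gives $O(1/N)$, and applying $L$ gives $O(1)$ in $L^1$. Hence
$$0=\mathbb ELf=CN\,\mathbb Eg^2+o(N).$$
By (11), the equation $g=0$ is (13). This proves the first claim.

**3. The readout.** We have $\delta P_\delta/N\to\frac12[H(\rho)-H(y(z))]I$ in $L^1$. The matrix $(U^\top U-\delta P_\delta)/N$ is positive semidefinite. By (12), its expected trace tends to $\frac C2H(y(z))$. Now let $z\to\infty$, so that $y(z)\to0$. ∎

Equation (13) is the Marchenko–Pastur equation [10] for $\frac{1+\gamma_\Phi}{2N}AA^\top$, where $A$ is a standard Gaussian matrix of size $\rho N\times\rho'N$.

### 4.2 The Rank Ceiling

If $\rho>\rho_*$, then $\rho'<\rho$, and (13) accounts for only $\rho'N$ eigenvalues. We must exclude a state that keeps the others at a smaller scale.

We use [11, Theorem 10.6]. Let $A$ have singular values $\sigma_i$, let $j_1,q\ge2$, and suppose $j=j_1+q$ is at most both dimensions of $A$. If $\Omega$ is standard Gaussian with $j$ columns and $\Pi$ projects onto the range of $A\Omega$, then
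$$\mathbb E\|(I-\Pi)A\|_{\rm op}\le\Big(1+\sqrt{\tfrac{j_1}{q-1}}\Big)\sigma_{j_1+1}+\frac{e\sqrt j}{q}\Big(\sum_{i>j_1}\sigma_i^2\Big)^{1/2}.\tag{14}$$

**Proposition 5 (Rank Ceiling).** Necessarily $\rho\le\rho_*$.

*Proof.* Suppose not. Choose $\rho'<\iota_1<\iota<\rho$, and put $j_1=\lfloor\iota_1N\rfloor$ and $j=\lfloor\iota N\rfloor$. For every $z>0$,
$$\tau_{zN}\ge \frac{j_1\lambda_{j_1}(G)}{\lambda_{j_1}(G)+zN},\qquad y(z)\le\rho'<\iota_1.$$
Thus $\lambda_{j_1}(G)/N\to0$ in probability. Since $\mathbb E\lambda_{j_1}^2\le\mathbb E|G|^2/j_1=O(N^2)$, we get $\mathbb E\lambda_{j_1}=o(N)$.

Take an independent standard Gaussian $T\in\mathbb R^{j\times r}$. By (14),
$$\mathbb E_T\|(I-\Pi_T)V^\top\|_{\rm op}=O(\lambda_{j_1}^{1/2}).$$
Cauchy–Schwarz and $Q=O(N)$ now show that
$$|U|^2-\langle\hat Y,F_T\rangle=\langle F_0,(I-\Pi_T)V^\top U\rangle$$
has expectation $o(N)$. By (12), $H(\iota)=H(\rho)$. This contradicts (11). ∎

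## 5 Convergence Analysis: Selection of the Rank

### 5.1 Growth of Additional Directions

A *probe* is a $j$-dimensional subspace $\mathcal E\subset\mathbb R^N\times\mathbb R^C$ of row vectors $(v,u)$ on which $|v|\ge|u|$. Probes form a compact set. Choose a basis matrix $Z'=[V',U']$ and evolve it as $Z'_t=Z'_0M_t$. Its imbalance satisfies (4), so its row space remains a probe.

The matrix $G'=V'V'^\top$ is invertible, and
$$F'=V'^\top G'^{-1}U',\qquad P'=U'^\top G'^{-1}U'\preceq I$$
depend only on $\mathcal E$. Equations (7)–(10) apply to them, with $\tau=j$ and with $R$ still computed from $Z$. In particular,
$$\Gamma(Z,\mathcal E):=L\log\det G'=-2\beta j+(N-j-1)\operatorname{tr}P'+2\langle R,F'\rangle.$$

**Lemma 6 (Growth Rate).** Let $(Z,\mathcal E)$ be stationary, with $\operatorname{rank}Z=r$ and $\operatorname{row}Z\subset\mathcal E$. Suppose $r/N\to\rho$ and $j/N\to\iota\in(0,1)$. Then
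$$\frac{\mathbb E\Gamma}{CN}\to H(\iota)-H(\rho)+e(\rho,\iota),$$
where $|e|\le1$ and $e$ has the sign of $H(\iota)-H(\rho)$.

*Proof.* Write $Z=AZ'$. Since $V'F'=U'$, we have $VF'=U$, and so $F'^\top\hat Y=U^\top U$. By (9) and Proposition 4, $LP'/N=\varphi(P')+o(1)$ in $L^1$, where
$$\varphi(x)=\iota(1-x)^2-\gamma_Wx-x^2-H(\rho)(1-x).$$
Strict concavity, $H'(0)\le1$ and $\rho\le\iota$ give $\varphi(0)>0$. Also $\varphi(1)<0$. So this quadratic has exactly one root $x_+$ in $[0,1]$, and $(x-x_+)\varphi(x)<0$ elsewhere in that interval.

Stationarity of $|P'-x_+I|^2$ gives $\mathbb E\operatorname{tr}[(P'-x_+I)\varphi(P')]=o(1)$. Hence $P'\to x_+I$ in probability. With $x_\iota=\iota/(\bar m+\iota)$, it follows that
$$\frac{\mathbb E\Gamma}{CN}\to H(\iota)-H(\rho)+(1-\iota)(x_+-x_\iota).$$
Finally, $\varphi(x_\iota)=(1-x_\iota)(H(\iota)-H(\rho))$, which determines the sign of $x_+-x_\iota$. ∎

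### 5.2 The Rank and Spectrum Theorem

**Theorem 7 (Noise-Driven Rank Law).** Assume (2), $|Y|=o(N)$ and $\operatorname{rank}K_0/N\to\kappa$. Put $\rho=\min(\kappa,\rho_*)$, and fix $\varepsilon,z>0$. For all sufficiently large $N$, almost surely:

1. Every limit state gives probability at least $1-\varepsilon$ to $\big|\operatorname{rank}K/N-\rho\big|\le\varepsilon$.
2. For every $j\ge(\rho+\varepsilon)N$, the eigenvalue $\lambda_j(K_t)$ tends to zero exponentially fast.
3. With $y(z)$ given by (13),
$$\limsup_{t\to\infty}\frac1t\int_0^t\Big|\frac1N\operatorname{tr}K_s(K_s+zNI)^{-1}-y(z)\Big|\,ds\le\varepsilon.$$

*Proof.* Let $r_0=\operatorname{rank}K_0$. Since $\operatorname{rank}Z_t\le r_0+C$, Proposition 5 shows that all ranks in all limit states are at most $(\rho+o(1))N$.

**1. A volume identity.** Let $j=\lfloor\iota N\rfloor$ with $0<\iota<\kappa$. The open set
$$\mathcal T=\{T\in\mathbb R^{j\times k}:TD_0T^\top\succ0\}$$
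is nonempty, because $D_0$ has at least $r_0-C$ positive eigenvalues. Each $T\in\mathcal T$ defines a probe $\mathcal E_t=\operatorname{row}(TZ_t)$.

For fixed $T$, almost surely all limit states of $(Z_t,\mathcal E_t)$ are stationary (Appendix A). The martingale part of $\log\det(TG_tT^\top)$ is $o(t)$, since $|F'|\le\sqrt C$. By Fubini's theorem, almost surely both statements hold for almost every $T$. Fix such a path.

Let $\nu$ be a limit state along times $t_l$. Almost every $T$ satisfies $\operatorname{rank}TZ=\min(j,\operatorname{rank}Z)$ for $\nu$-almost every $Z$. Fix such a $T$ and pass to a joint limit state. The closed condition $\operatorname{row}(TZ)\subset\mathcal E$ survives the limit. Conditioning on the conserved rank $r$ preserves stationarity.

If $r\ge j$, then $\mathcal E=\operatorname{row}(TZ)$, and stationarity of $\log\det(TGT^\top)$ gives $\mathbb E[\Gamma\mid r]=0$. If $r<j$, then $\operatorname{row}Z\subset\mathcal E$, and Lemma 6 applies. Itô's formula and the moment bounds of Lemma 1 give, along a subsequence,
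$$\lim_l\frac{\log\det(TG_{t_l}T^\top)}{t_l}=\sum_{r<j}\nu(\operatorname{rank}Z=r)\,\mathbb E[\Gamma\mid r].\tag{15}$$

**2. Low ranks are unstable.** If $\rho=0$, claim 1 is already proved. Otherwise choose $0<\iota<\rho$. The left side of (15) is nonpositive, since $|Z_t|^2=O(t)$. As $H$ is strictly increasing on $[0,\iota]$, Lemma 6 implies
$$\sum_{r<j}\nu(\operatorname{rank}Z=r)\big(H(\iota)-H(r/N)\big)\le o(1),$$
uniformly in $\nu$. Taking $\iota$ close to $\rho$ proves claim 1. Claim 3 follows from Proposition 4, because its integrand is bounded and continuous in $Z$.

**3. Excess directions decay.** If $\kappa\le\rho_*$, the eigenvalues in claim 2 vanish identically. Otherwise choose $\rho_*<\iota<\min(\kappa,\rho_*+\varepsilon)$. By Step 2 and Lemma 6, the right side of (15) is at most
$$CN\big(H(\iota)-H(\rho_*)+o(1)\big)<0,$$
uniformly in $\nu$.

The admissible matrices $T$ have positive Lebesgue measure, so the exterior products of their rows span $\bigwedge^j\mathbb R^k$. Finitely many of them therefore satisfy
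$$\lambda_j(G)^j\le\lambda_1(G)\cdots\lambda_j(G)\le\text{const}\cdot\max_i\det(T_iGT_i^\top)$$
for all $G\succeq0$. Every sequence of times tending to infinity has a subsequence on which (15) holds for such a finite family. Hence $\limsup t^{-1}\log\lambda_j(K_t)<0$. ∎

**Physical Interpretation.** When $\kappa\ge\rho_*>0$, we have $\rho'=\rho=\rho_*$. The nonzero eigenvalues of $K/N$ then have limiting density
$$\frac{2}{\pi x_*}\sqrt{\frac{x_*-x}{x}}\quad\text{on }(0,x_*),\qquad x_*=2(1+\gamma_\Phi)\rho_* .$$
A narrower network has a gap above zero. Adding width closes this gap, and once it closes, further directions are discarded.

The rank is extensive exactly when $\gamma_W\gamma_\Phi<1$. In the original variables this reads
$$\lim\frac{4\lambda\mu}{NC\,\eta_W\eta_\Phi\,\sigma^4}<1.$$
The product $\lambda\mu$, which sets the truncation threshold in [1], must now also exceed a noise level proportional to $N$. For a wide network:

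| Regime | Long-run rank |
|---|---|
| No noise, $\lambda,\mu>0$ [1] | At most $C$ |
| Strong decay, $\gamma_W\gamma_\Phi\ge1$ | $o(N)$ |
| No weight decay | $(\sqrt2-1+o(1))N$ |
| Fast readout, $\gamma_\Phi=0$ | $\big(\sqrt{(1+\gamma_W)(2+\gamma_W)}-1-\gamma_W+o(1)\big)N$ |

Linear stability at the origin, the approach of [12], does not give these constants. Without decay, the proof of Lemma 6 at $\rho=0$ gives the volume growth rate $\sqrt\iota-\iota$, which peaks at $\iota=1/4$. Only about $N/4$ directions are unstable there. The feedback from the loss sustains about $0.414N$.

## 6 Robustness Beyond Weak Labels

Theorem 7 covers bounded labels at fixed hyperparameters, for which $|Y|=O(\sqrt N)$. Compression continues to fail for much larger labels. The proof uses a volume that the label directions cannot change.

**Theorem 8 (Strong Labels).** Assume (2), $\gamma_W\gamma_\Phi<1$ and $\operatorname{rank}Z_0=N+C$. There is $\varepsilon>0$, depending only on $C,\gamma_W,\gamma_\Phi$, with the following property. For large $N$ and $|Y|\le\varepsilon N^{3/2}$, almost surely every limit state satisfies
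$$\mathbb E\operatorname{rank}K\ge\varepsilon N,\qquad \mathbb E\operatorname{tr}K\ge\varepsilon N^2,\qquad \frac{\mathbb E\sum_{i\le C}\lambda_i(K)}{\mathbb E\operatorname{tr}K}=O\Big(\frac{|Y|}{N^{3/2}}+\frac1{\sqrt N}\Big).$$

*Proof.* Rotate the samples so that $Y$ is supported on its first $C$ rows. Write $V=[v,\tilde V]$, where $\tilde V$ has $\tilde N=N-C$ columns. The last $\tilde N$ rows of $R$ are $\tilde R=-\tilde V^\top U$.

**1. Label-independent volumes.** Let $j=\lfloor\iota N\rfloor$, with $\iota>0$ chosen below. For $Z'=TZ=[v',\tilde V',U']$ with $j$ rows, put
$$\tilde G=\tilde V'\tilde V'^\top,\qquad A=[v',U'],\qquad M=A^\top\tilde G^{-1}A.$$
Choose $T$ so that $\tilde G$ and $M$ are initially invertible. Let $\tilde P$ and $S$ be the lower right $C\times C$ blocks of $M$ and $M^{-1}$. Then $S\succeq\tilde P^{-1}$.

For $i\le C$, the field $X_{ia}$ fixes $\tilde G$ and acts on $A$ by a traceless matrix. It therefore preserves both determinants. For $i>C$, put $f_i=A^\top\tilde G^{-1}V'_i$. As in (7),
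$$X_{ia}M=(I-M)e_{C+a}f_i^\top+\text{transpose},$$
$$\sum_{i>C}X_{ia}f_i=\big(jI+(\tilde N-j-1)M\big)e_{C+a},\qquad \sum_{i>C}f_if_i^\top=M.$$
In particular, $X_{ia}\log\det M=2f_i^\top(M^{-1}-I)e_{C+a}$. Let $\Psi=\log\det\tilde G+\vartheta\log\det M$ with $0<\vartheta<1$. Differentiating again gives
$$\begin{aligned}L\Psi={}&(1-\vartheta)(\tilde N-j-1)\operatorname{tr}\tilde P+\vartheta(j-2C-1)\operatorname{tr}S\\&-2\beta j-2\vartheta C(\alpha-\beta+j-C)+\langle\tilde R,X\Psi\rangle,\end{aligned}$$
and $|X\Psi|^2\le8(\operatorname{tr}\tilde P+\vartheta^2\operatorname{tr}S)$.

**2. The residual stays large.** Choose $\xi>0$ with $\gamma_\Phi+\gamma_W\xi^2<2\xi$, which is possible because $\gamma_W\gamma_\Phi<1$. Set $\vartheta=\iota\xi^2$ and
$$\Xi=\operatorname{tr}\tilde P+\iota^2\xi^2\operatorname{tr}S\ge2C\iota\xi.$$
For small fixed $\iota$ and large $N$, we have $|X\Psi|^2=O(\Xi)$ and
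$$L\Psi\ge N\Xi\Big(1-\frac{\gamma_\Phi+\gamma_W\xi^2}{2\xi}-O(\iota)\Big)-|\tilde R|\,|X\Psi| .$$
Young's inequality then gives $\varepsilon_1>0$ such that
$$L\Psi-\tfrac12|X\Psi|^2\ge\varepsilon_1N-\frac{|\tilde R|^2}{\varepsilon_1N}.\tag{16}$$

Let $\mathcal M$ be the martingale part of $\Psi$. The nonnegative local martingale $\exp(-\mathcal M-\langle\mathcal M\rangle/2)$ is almost surely bounded. Hence $\Psi_t$ is at least the time integral of the right side of (16), minus a finite random constant.

Both $\det\tilde G$ and $\det\tilde G\det M$ are at most $\det(Z'Z'^\top)$. Thus degeneration of $\tilde G$ or $M$ would force $\Psi\to-\infty$, and cannot occur in finite time. The same bounds give $\Psi_t\le O(\log t)$. Every limit state therefore has $\mathbb E|\tilde R|^2\ge\varepsilon_1^2N^2$.

**3. The trace.** In any stationary law, $\mathbb EL|\tilde V|^2=0$ gives
$$\mathbb E|\tilde R|^2\le\tilde NQ/2.\tag{17}$$
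So $Q=\Omega(N)$ in every limit state. By (5), $\mathbb E\operatorname{tr}K$ has order $NQ$, and
$$J:=\mathbb E\sum_{i\le C}\lambda_i(K)\le\sqrt C\,\mathbb E|D|+Q=O\big(\sqrt N|Y|+N\sqrt Q+Q\big).$$
This proves the last two claims.

**4. The rank.** In a rank-$r$ state, apply Lemma 2 to $\tilde V^\top U$, padded with $C$ zero rows. Its divergence is $\tilde N|U|^2+C|\tilde V|^2$. Using (5), (17) and Cauchy–Schwarz,
$$(N+m)Q-C\,\mathbb E|v|^2\le\sqrt{n\tilde N}\sqrt{Q(Q+br/2)}\le(N+m/2)(Q+br/4).$$
The outer inequality is linear in the law, so it holds for mixtures. Since $\mathbb E|v|^2\le J$,
$$mQ/2\le CJ+O(N)\,\mathbb E\operatorname{rank}K.\tag{18}$$
For small $\varepsilon$ and large $N$, Step 3 gives $CJ\le mQ/4$. Hence $\mathbb E\operatorname{rank}K=\Omega(N)$. ∎

**Remark 9 (The Exponent $3/2$).** Inequality (18) holds for every $Y$ and every stationary law, and (5) gives $\mathbb E|\hat Y|=O(\sqrt N\,Q)$. If $\mathbb E|\hat Y|/N^{3/2}\to\infty$, then $Q/N\to\infty$, and (18) gives $J\ge(\frac12-o(1))\mathbb E\operatorname{tr}K$. The vanishing share of the top $C$ eigenvalues therefore cannot extend to states that fit labels much larger than $N^{3/2}$.

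## 7 Conclusion: The Limits of Rank Compression

**1. The bottleneck bounds increments only.** Noise that passes through a single output can sustain a kernel of rank proportional to $N$.

**2. Time scales matter under noise.** Deterministic steady states do not depend on the learning rates, but $\rho_*$ does. A fast readout removes the feature decay from the rank law and leaves a rank fraction of at least $\sqrt2-1$.

**3. Some compression survives.** In the regime of Theorem 7, $\rho_*\le\sqrt{\bar m(1+\bar m)}-\bar m<1/2$. The constant $1/2$ is sharp: it is approached when $\gamma_\Phi=0$ and $\gamma_W\to\infty$.

**Outlook.** For label norms between $N$ and $N^{3/2}$ we have a lower bound but no exact spectrum. The case of $C$ proportional to $N$ is also not covered, since our isotropy estimate uses a fixed output dimension.

## Appendix A Proof of Lemma 1

Constants in the appendices may depend on $N$.

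**1. Moments.** By (4), the set $\{D\succeq-\ell I\}$ is forward invariant for each $\ell\ge0$. On this set,
$$\Theta=1+|U|^2+\tfrac{2C}b(\operatorname{tr}D+k\ell)$$
is comparable to $1+|Z|^2$. We have
$$L|U|^2\le|Y|^2-|\hat Y|^2+C|V|^2,\qquad |\hat Y|^2\ge|U|^4/C-\ell|U|^2.$$
Together with (4), these give $L\Theta\le A-\epsilon\Theta-|\hat Y|^2/2$ for some $A,\epsilon>0$. Since $X\Theta=2\hat Y$, it follows that $L\Theta^p\le A_p-\epsilon_p\Theta^p$ for every $p\ge1$.

Thus there is no explosion, and all moments are bounded in time. The martingale in Itô's formula for $\Theta^p$ has expected quadratic variation $O(t)$, so it is almost surely $o(t)$. Consequently $\Theta_t^p+\epsilon_p\int_0^t\Theta_s^p\,ds=O(t)$.

**2. Limit states.** Apply Itô's formula to a countable dense family of smooth compactly supported functions. Almost surely, every limit state $\nu$ satisfies $\int Lf\,d\nu=0$ for all such functions. For a well-posed martingale problem, this implies stationarity [13, Theorem 4.9.17]. The same argument applies after adjoining the probe, which lives in a compact Grassmannian.

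**3. Decomposition.** By (4), the norm of the negative part of $D$ contracts exponentially. Hence $D\succeq0$ under every stationary law, and Step 1 with $\ell=0$ gives finite moments.

Condition on the conserved column space of $Z$, and identify it with $\mathbb R^r$. If $x^\top D_1x=0$, then (4) forces $x^\top U_s=0$ on $[0,1]$. The quadratic variation of this path is $C\int_0^1|x^\top V_s|^2ds$. Thus $x^\top Z_0=0$, and so $x=0$. This proves $D\succ0$.

**4. Smoothness.** Hörmander's theorem [14] states that solutions of $L^*\pi=0$ are smooth wherever $X_0$, the $X_{ia}$ and their brackets span the tangent space. The $X_{ia}$ act by right multiplication with the symmetric off-diagonal block matrices. Modulo these fields, $X_0$ acts by $-\frac12\operatorname{diag}(bI_N,(b+c)I_C)$.

Since $c\ne0$, brackets give the antisymmetric off-diagonal blocks, and then all of $\mathfrak{sl}(N+C)$. The diagonal matrix has nonzero trace, so we obtain $\mathfrak{gl}(N+C)$. This spans the tangent space at every $Z$ of full row rank. ∎

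## Appendix B Proof of Lemma 2

**1. The divergence.** From (3),
$$w:=-\operatorname{div}X_0=C|V|^2+N|U|^2+rbn/2\ge0.$$
By (5), $2\mathbb Ew=n(2Q+br)$.

**2. Cutoffs.** Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $(-\infty,1]$ and to zero on $[2,\infty)$. The functions
$$\chi_l=\chi(|Z|^2/l)\,\chi(-l^{-1}\log\det D)$$
have compact support in $\{D\succ0\}$ and tend to one. The second factor is annihilated by $X$. Equations (4) and (6), with the moment bounds, give $\mathbb E|L\chi_l|\to0$ and $\mathbb E|X\chi_l|^2\to0$.

**3. The bound.** Take a smooth $\psi$ with $\psi(0)=\psi'(0)=0$, such that $\psi''$ has compact support in $(0,\infty)$ and $0\le\psi''(x)\le1/x$. Then $0\le\psi(x)\le\text{const}\cdot x$ and $0\le x\psi'(x)-\psi(x)\le x$. Since $L^*\pi=0$,
$$L^*\psi(\pi)=\tfrac12\psi''(\pi)|X\pi|^2-w\big(\pi\psi'(\pi)-\psi(\pi)\big).$$
Integrating against $\chi_l$ and letting $l\to\infty$ yields
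$$\int\psi''(\pi)|X\pi|^2\le2\mathbb Ew.$$
Letting $\psi''(x)$ increase to $1/x$ proves the bound on $\mathbb E|s|^2$.

**4. Integration by parts.** The fields $X_{ia}$ are divergence-free, so $\int X\cdot(\chi_lA\pi)=0$. Also $X\pi=0$ wherever $\pi=0$, because $\pi$ is smooth and nonnegative. Letting $l\to\infty$ gives $\mathbb E\,X\cdot A=\mathbb E\langle s,A\rangle$. ∎
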